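# Worst-Case Rates of Line Search Multigrid on Convex Problems: Exact versus Armijo–Wolfe Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponents of the line search multigrid method of Wen and Goldfarb, which has no compulsory smoothing steps. The objectives on all levels are convex with Lipschitz gradients, the iterates are bounded, the direct search directions satisfy an angle condition, and each coarse minimization is limited to $K\ge2$ steps. With $N$ coarse levels and exact line searches, the worst-case optimality gap after $k$ iterations has order $k^{-1/(2^{N+1}-1)}$. The lower bound uses Newton directions and smooth, strictly convex functions that depend on $k$, in a dimension that grows with $k$. With Armijo–Wolfe line searches (Armijo parameter at most $1/2$, zero stopping tolerances) the worst-case order is $k^{-1/3}$ for every $N\ge1$. It becomes $k^{-1}$ if the coarse step sizes are bounded and the direct directions are at most a fixed multiple of the gradient in length. We also find the exact order of convergence of a two-grid iteration on a discretized $p$-Laplacian problem.

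## 1. Introduction

Many large convex problems come with a hierarchy of discretizations. One wishes to solve
$$\min_{x\in\mathbb R^{n_N}} f_N(x), \tag{1.1}$$
and has cheaper convex functions $f_{N-1},\dots,f_0$ available on coarser levels. Nash's MG/OPT framework [8] obtains a search direction by approximately minimizing a linearly corrected coarse function, and then performs a line search. Borzì [3] proved convergence when every cycle contains a smoothing step. Wen and Goldfarb [12] removed this requirement by using the switching test of Gratton, Sartenaer and Toint [6].

For functions that are not uniformly convex, the proof in [12] rests on an unusual estimate. Its Lemma 4.16 bounds the slope of a recursive direction from below by a power of the gradient norm, and the power doubles with every level. The lemma is used there only to prove convergence. Read quantitatively, it gives the rate $O(k^{-1/(2^{N+1}-1)})$, which is $O(k^{-1/63})$ for six levels.

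The better rates that we know of concern methods with more control over the coarse correction. A trust region limits its length in the $O(\epsilon^{-2})$ bound of [6]. The subspace correction results of [5, 10] evaluate the finest objective or its gradient in every subspace and assume uniform convexity. Ho, Kočvara and Parpas [7] prove an $O(1/k)$ bound for a two-level method with the switching test, using strong convexity and Galerkin Hessians. The $O(1/k)$ bound of Ang, De Sterck and Vavasis [1] uses fine-level steps in every cycle. The recent $O(k^{-2})$ bounds of Tsipinakis and Voigt [11] concern gradient-regularized Newton models. We know of no lower bounds for the method of [12] on general convex problems.

We ask whether the doubling really occurs. The answer depends on the line search used on the coarse levels. Under Assumption 2.1 and Condition 2.2 below, with $N\ge1$ and $K\ge2$ fixed and Armijo parameter at most $1/2$, the worst-case orders are as follows.

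| Steps on the coarse levels | Gap after $k$ iterations, zero tolerances | Iterations, gradient tolerance $\epsilon$ on all levels |
|---|---|---|
| exact | $k^{-1/(2^{N+1}-1)}$ | $\epsilon^{-(2^{N+1}-1)}$ |
| Armijo–Wolfe | $k^{-1/3}$ | $\epsilon^{-3/2}$ |
| Armijo–Wolfe, bounded as in Theorem 3.4(2) | $k^{-1}$ | $\epsilon^{-1}$ |

The last row is the setting of [12], so the doubling does not occur there. With exact line searches it occurs in full. Bolte and Pauwels [2] showed that exact line searches can prevent the iterates of steepest descent from converging, but on a single level they still give the rate $O(1/k)$. In a hierarchy they change the exponent of the rate. As usual, the examples that attain these orders depend on $k$ or $\epsilon$.

Section 2 describes the method. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats stopping tolerances and smoothing steps, and Section 6 analyzes a $p$-Laplacian example.

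We write $x_{h,k}$ for the $k$th iterate on level $h$ and $E_k=f_N(x_{N,k})-\min f_N$ for the gap. Norms are Euclidean, $t_+=\max\{t,0\}$, and $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2. The Line Search Multigrid Method

Let $P_h$ be the prolongation from level $h-1$ to level $h$. Put $R_h=P_h^\top$ and $\varpi=\max\{1,\max_h\|P_h\|\}$. Fix $\kappa\in(0,1)$, an integer $K\ge1$, and tolerances $\epsilon_h\ge0$. Level $h$ minimizes a model $\psi_h$, where $\psi_N=f_N$. We write $g_{h,k}=\nabla\psi_h(x_{h,k})$.

**Algorithm 1** ([12, Algorithm 3]). $\mathrm{MLS}(h,\psi_h,x_{h,0})$. For $k=0,1,\dots$:

1. If $\|g_{h,k}\|\le\epsilon_h$, or if $h<N$ and $k=K$, return $x_{h,k}$.
2. If $h>0$, $\|R_hg_{h,k}\|\ge\kappa\|g_{h,k}\|$ and $\|R_hg_{h,k}\|>\epsilon_{h-1}$, put $y_0=R_hx_{h,k}$ and
$$\psi_{h-1}(y)=f_{h-1}(y)-\big(\nabla f_{h-1}(y_0)-R_hg_{h,k}\big)^\top y.$$
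Take the *recursive direction* $d_{h,k}=P_h(\mathrm{MLS}(h-1,\psi_{h-1},y_0)-y_0)$. Otherwise compute a *direct direction* $d_{h,k}$ on level $h$.
3. Choose a step size $\alpha_{h,k}>0$ and set $x_{h,k+1}=x_{h,k}+\alpha_{h,k}d_{h,k}$.

The last test in step 2 reads $\|R_hg_{h,k}\|\ge\epsilon_h$ in [12]. Our version ensures that every coarse minimization takes at least one step.

Consider a step $s=\alpha d$ from a point $x$ with gradient $g$. It is *exact* if $\alpha$ minimizes $\psi_h(x+\alpha d)$. It is an *Armijo–Wolfe step* if
$$\psi_h(x+s)\le\psi_h(x)+\rho_1g^\top s,\qquad \nabla\psi_h(x+s)^\top s\ge\rho_2\,g^\top s, \tag{2.1}$$
where $0<\rho_1<\rho_2<1$ are fixed. We consider runs in which every step is of one of these two kinds.

**Assumption 2.1.** Each $f_h:\mathbb R^{n_h}\to\mathbb R$ is convex and differentiable. All iterates on level $h$ lie in a convex set $\mathcal D_h$ of diameter at most $D$, and $\mathcal D_N$ contains a minimizer of $f_N$. The gradient $\nabla f_h$ is $L$-Lipschitz on the set of points within distance $D$ of $\mathcal D_h$.

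For $C^2$ functions this holds whenever the level sets of the models are uniformly bounded.

**Condition 2.2.** There is $\mu\in(0,1]$ such that every direct direction satisfies $-g^\top d\ge\mu\|g\|\|d\|>0$.

Examples are steepest descent and the regularized Newton direction used in [12, §4.2],
$$d=-(\nabla^2\psi_h(x)+mI)^{-1}g, \tag{2.2}$$
with $m>0$.

We call $\sigma=-g^\top d/\|d\|$ the *slope* of $d$. Suppose that $d$ is recursive, with coarse iterates $y_0,\dots,y_j$. Since $\nabla\psi_{h-1}(y_0)=R_hg$, convexity gives [12, Lemmas 3.1 and 3.2]
$$-g^\top d=-\nabla\psi_{h-1}(y_0)^\top(y_j-y_0)\ge\psi_{h-1}(y_0)-\psi_{h-1}(y_j). \tag{2.3}$$
By induction on the level, all slopes are positive.

## 3. Convergence Analysis

In this section Assumption 2.1 and Condition 2.2 are in force and $N\ge1$. The constant $C$ depends only on the parameters in the hypotheses. It does not depend on $N$, $k$, the tolerances or the dimensions. Bounds on $E_k$ apply to every $k\ge1$ that the run reaches. Put $\rho=\rho_1(1-\rho_2)<1/4$.

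**Lemma 3.1.** *Let a step $s$ along a direction of slope $\sigma$ decrease $\psi_h$ by $\Delta$ and change its gradient from $g$ to $g^+$. Then*
$$\Delta\ge\rho\sigma^2/L. \tag{3.1}$$
*If it is an Armijo–Wolfe step, then also*
$$\Delta\ge\rho_1\sigma\|s\|,\qquad \|g^+-g\|^2\le 2L\Delta/\rho_1. \tag{3.2}$$

*Proof.* An exact step has length at least $\sigma/L$, and moving that far already gains $\sigma^2/(2L)$. For an Armijo–Wolfe step, (2.1) gives $\Delta\ge\rho_1\sigma\|s\|$ and $L\|s\|\ge(1-\rho_2)\sigma$. This proves (3.1) and the first part of (3.2).

For the second part we use the standard argument of [9, Theorem 2.1.5]. The function $F(y)=\psi_h(y)-g^\top y$ is minimized at the starting point $x$. The point $x+s-(g^+-g)/L$ lies within distance $D$ of $x+s$. Evaluating $F$ there gives $F(x)\le F(x+s)-\|g^+-g\|^2/(2L)$. Finally, $F(x+s)-F(x)=-\Delta-g^\top s\le\Delta/\rho_1$. ∎

On the finest level, convexity and Assumption 2.1 give
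$$E_k/D\le\|g_{N,k}\|\le LD. \tag{3.3}$$
We also use the elementary implication, valid for $\chi>1$,
$$E_k-E_{k+1}\ge cE_k^{\chi}\ \text{ for all }k\quad\Longrightarrow\quad E_k\le\big(c(\chi-1)k\big)^{-1/(\chi-1)}. \tag{3.4}$$
Indeed, convexity of $t\mapsto t^{1-\chi}$ shows that $E_k^{1-\chi}$ grows by at least $c(\chi-1)$ per iteration.

### 3.1. Exact Line Searches

The argument of [12, Lemma 4.16] uses only the first step of each coarse minimization. It therefore carries over to exact steps.

**Theorem 3.2.** *Every run satisfies $E_k\le C^Nk^{-1/(2^{N+1}-1)}$.*

*Proof.* Put $S=L\varpi D/\rho$. Let a recursive direction have slope $\sigma$, and let the first direction of its coarse minimization have slope $\sigma'$. By (2.3), (3.1) and $\|d\|\le\varpi D$, we have $\sigma/S\ge(\sigma'/S)^2$.

Follow first directions downward from level $N$. After at most $N$ levels we reach a direct direction, whose slope is at least $\mu\kappa^N\|g_{N,k}\|$. This last number is at most $S$ by (3.3). Hence
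$$E_k-E_{k+1}\ge\frac{\rho S^2}{L}\left(\frac{\mu\kappa^N\|g_{N,k}\|}{S}\right)^{2^{N+1}}. \tag{3.5}$$
Now apply (3.3) and (3.4). ∎

### 3.2. Armijo–Wolfe Line Searches

Inequalities (3.2) allow us to use all the coarse steps. Either the coarse gradient stays large and the slope is inherited, or the gradient changes substantially and forces a substantial decrease. The second alternative does not involve the slopes on lower levels, so the exponent does not compound.

**Lemma 3.3.** *Suppose that all steps on levels $h<N$ are Armijo–Wolfe steps. Suppose that, for some $M>0$ and $\vartheta\in[0,1/2]$, every recursive direction satisfies*
$$\|d\|\le M(-g^\top d)^{\vartheta}. \tag{3.6}$$
*Then every direction on level $h$ has slope*
$$\sigma\ge c_0\,a^h\min\{\|g\|,\|g\|^{2-2\vartheta}\},$$
*where*
$$a=\frac{\rho_1\kappa^2}{4\varpi},\qquad c_0=\min\left\{\mu,\ \frac1M\left(\frac{\rho_1\kappa^2}{8KL}\right)^{1-\vartheta}\right\}.$$

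*Proof.* We use induction on $h$. Since $a<1$, direct directions satisfy the bound. Let $d$ be recursive. Denote its coarse steps by $s_i$, $0\le i<j\le K$. Let $g_i$, $\sigma_i$ and $\Delta_i$ be the starting gradient, slope and decrease of step $i$. Then $\|g_0\|\ge\kappa\|g\|$.

By (2.3) and (3.2), $-g^\top d\ge\sum\Delta_i\ge\rho_1\sum\sigma_i\|s_i\|$. Since $\|d\|\le\varpi\sum\|s_i\|$,
$$\sigma\ge(\rho_1/\varpi)\min_i\sigma_i. \tag{3.7}$$

1. Suppose that $\|g_i\|\ge\|g_0\|/2$ for all $i<j$. The induction hypothesis gives
$$\sigma_i\ge c_0a^{h-1}(\kappa/2)^2\min\{\|g\|,\|g\|^{2-2\vartheta}\},$$
and (3.7) gives the claim.

2. Otherwise $\|g_i-g_0\|\ge\|g_0\|/2$ for some $i<j$. By the Cauchy–Schwarz inequality, (3.2) and (2.3),
$$\frac{\kappa^2\|g\|^2}{4}\le K\sum_{l<i}\|g_{l+1}-g_l\|^2\le\frac{2KL}{\rho_1}(-g^\top d).$$
By (3.6), $\sigma\ge(-g^\top d)^{1-\vartheta}/M\ge c_0\|g\|^{2-2\vartheta}$. ∎

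**Theorem 3.4.** *Suppose that all steps on levels $h<N$ are Armijo–Wolfe steps.*

1. *We have $E_k\le C^Nk^{-1/3}$.*
2. *If all direct directions satisfy $\|d\|\le\beta\|g\|$, and all step sizes on levels $h<N$ are at most $\bar\alpha$, then $E_k\le C^Nk^{-1}$.*
3. *If there are $p>2$ and $m_0>0$ such that $f_h(y)\ge f_h(x)+\nabla f_h(x)^\top(y-x)+m_0\|y-x\|^p$ for all $h$ and all $x,y\in\mathcal D_h$, then $E_k\le C^Nk^{-p^2/((p-2)(3p-2))}$.*

*Proof.* Whenever (3.6) holds with $M\le C^N$, Lemma 3.3, (3.1) and (3.3) give
$$E_k-E_{k+1}\ge C^{-N}\|g_{N,k}\|^{4-4\vartheta}. \tag{3.8}$$

1. Take $\vartheta=0$ and $M=\varpi D$. Then use (3.3) and (3.4) with $\chi=4$.

2. We claim that $\|d\|^2\le M_h(-g^\top d)$ on level $h$, where
$$M_h=(\beta/\mu)\max\{1,\varpi^2K\bar\alpha/\rho_1\}^h.$$
This is clear for direct directions. For a recursive direction, the induction hypothesis and the Armijo condition give
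$$\|s_i\|^2\le\bar\alpha M_{h-1}(-g_i^\top s_i)\le\bar\alpha M_{h-1}\Delta_i/\rho_1.$$
The claim follows from $\|d\|^2\le\varpi^2K\sum\|s_i\|^2$ and (2.3). Thus (3.6) holds with $\vartheta=1/2$, and (3.4) applies with $\chi=2$.

3. The hypothesis adds $m_0\|y_j-y_0\|^p$ to the right side of (2.3), so (3.6) holds with $\vartheta=1/p$. For the minimizer $x^*\in\mathcal D_N$ it also gives
$$m_0\|x_{N,k}-x^*\|^p\le E_k\le\|g_{N,k}\|\,\|x_{N,k}-x^*\|.$$
Hence $\|g_{N,k}\|\ge m_0^{1/p}E_k^{1-1/p}$. Apply (3.4) with $\chi=4(1-1/p)^2$. ∎

**Remark 3.5.** The bound on the step sizes in part 2 is Assumption 4.14 of [12]. It cannot always be enforced. For steepest descent on $x^4$, the second inequality in (2.1) forces $\alpha\to\infty$ as $x\to0$.

## 4. Lower Bounds

In this section $P_h=R_h=I$, so direct directions occur only on level $0$. The dimensions can be made strictly increasing without changing the runs. To do so, append variables that start at zero and enter through their squared norm, and let $P_h$ be the coordinate inclusion.

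We fix an even convex function $\varphi\in C^2(\mathbb R)$ with $\varphi(0)=0$, $\varphi''\le2$, and $\varphi'=1$ on $[1,\infty)$.

### 4.1. Exact Line Searches

We arrange each coarse minimization as follows. Its first $K-1$ steps are short and change the gradient slightly. The last step undoes this change at once, and then continues for a long distance over a nearly flat region. The Armijo condition would reject so long a step when that region is flat enough, but an exact search must take it.

Let $K\ge2$, $N\ge1$ and $0<\delta\le1/(4K^2)$. Define
$$q=1+\frac{K(K-1)}2,\qquad \delta_0=\delta,\qquad \delta_{h+1}=q\delta_h^2,\qquad T=\lfloor4\delta/\delta_N^2\rfloor.$$
Since $q\le K^2/2$ and $q\delta_N=(q\delta)^{2^N}$,
$$\delta_{h+1}\le\delta_h/8,\qquad T\ge(K^2\delta)^{-(2^{N+1}-1)}. \tag{4.1}$$

Take $T$ complete ordered $K$-ary trees of height $N$. A node of height $h$ will correspond to an iteration on level $h$, and its children to the coarse iterations that it launches.

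A point $x$ has a coordinate $u$, one coordinate for each leaf, and two further coordinates $w_0,w_{T+1}$. For a node $\nu$, let $z_\nu$ be the coordinate of the last leaf below $\nu$; a leaf counts as lying below itself. Write $w_i=z_\nu$ when $\nu$ is the $i$th root. Let $V_\nu$ be the span of the unit vector $e_u$ and the unit vectors of the leaves below $\nu$.

For a node $\nu$ of height $h+1$ with children $\nu_1,\dots,\nu_K$, put
$$\lambda_\nu(x)=z_{\nu_1}+\dots+z_{\nu_{K-1}}-\frac{1-\delta_h}{K-1}\,z_{\nu_K},$$
$$F_\nu(x)=\tfrac12\lambda_\nu(x)_+^2+\tfrac12\big(z_{\nu_K}-1+\delta_h^2\big)_+^2.$$
Define
$$f_h=\sum_{\nu\text{ of height }h+1}F_\nu\quad(h<N),\qquad f_N=\delta\varphi(u)+\frac12\sum_{i=0}^{T}(w_i-w_{i+1})^2. \tag{4.2}$$
The last sum is the chain quadratic familiar from [9, §2.1.2]. These functions are convex and attain their minimum $0$ at the origin. Terms $F_\nu$ of equal height involve disjoint coordinates, so every gradient $\nabla f_h$ is $(K+2)$-Lipschitz.

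For the moment we prescribe the direct directions. At a leaf $\nu$, with current gradient $g$, we take
$$d_\nu=e_\nu-\frac{\delta+g^\top e_\nu}{\delta}\,e_u. \tag{4.3}$$

**Lemma 4.1.** *Use the functions (4.2), the directions (4.3), exact steps, and tolerances below $\delta$. Let $\nu$ have height $h$. Suppose that its iteration starts at a point $x$ that vanishes on the leaves below $\nu$, with a gradient $g$ such that $g^\top e_u=\delta$. Then its direction $d_\nu$ lies in $V_\nu$, is positive on every leaf below $\nu$, and satisfies*
$$z_\nu(d_\nu)=1,\qquad g^\top d_\nu=-\delta_h.$$
*Each line search performed in computing $d_\nu$ has a unique solution.*

*Proof.* For leaves this follows from (4.3). Let $\nu$ have height $h+1$, and write $\lambda=\lambda_\nu$ and $d_i=d_{\nu_i}$. Since $\nabla F_\nu(x)=0$, the coarse model satisfies
$$\nabla\psi_h(x+s)=g+\nabla F_\nu(s)\qquad(s\in V_\nu).$$
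The $u$-component of this gradient is always $\delta$. Hence the coarse minimization takes all $K$ steps.

Suppose that the first $i-1$ steps have size $\delta_h$. The current point then vanishes below $\nu_i$, and its gradient is $g+(i-1)\delta_h\nabla\lambda$. The induction hypothesis applies to $\nu_i$ and gives
$$g^\top d_i=-\delta_h-(i-1)\delta_h\,\lambda(d_i). \tag{4.4}$$

1. If $i<K$, then $\lambda(d_i)=1$ and $g^\top d_i=-i\delta_h$. The derivative of the model along $d_i$ at step size $\alpha$ is $\alpha-\delta_h$. The exact step size is therefore $\delta_h$.

2. If $i=K$, then $\lambda(d_K)=-b$, where $b=(1-\delta_h)/(K-1)$. By (4.4), $g^\top d_K=-\delta_h^2$. The derivative along $d_K$ is
$$-\delta_h^2-b\big((K-1)\delta_h-b\alpha\big)_++\big(\alpha-1+\delta_h^2\big)_+.$$
Since $\delta_h\le1/(4K^2)$, we have $(K-1)\delta_h<b$. The derivative thus equals $\alpha-1$ near $\alpha=1$, and the exact step size is $1$.

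Consequently,
$$d_\nu=\delta_h(d_1+\dots+d_{K-1})+d_K, \tag{4.5}$$
and $g^\top d_\nu=-\delta_h^2\big(1+\sum_{i<K}i\big)=-\delta_{h+1}$. The remaining assertions about $d_\nu$ follow from (4.5). ∎

To turn (4.3) into Newton directions, we prescribe Hessians at the iterates. Steering Newton's method by interpolation is a known device; see, for example, [4]. Here it must preserve convexity.

**Lemma 4.2.** *Let $f\in C^\infty(\mathbb R^n)$ satisfy $\eta I\preceq\nabla^2f\preceq\Lambda I$ with $\eta>0$. Let $Y$ be finite, and let symmetric matrices $G_y$, $y\in Y$, satisfy the same bounds. Then there is $\tilde f\in C^\infty(\mathbb R^n)$ with $|\tilde f-f|\le\eta$ and $\frac\eta2I\preceq\nabla^2\tilde f\preceq2\Lambda I$ such that*
$$\nabla\tilde f(y)=\nabla f(y),\qquad \nabla^2\tilde f(y)=G_y\qquad(y\in Y).$$

*Proof.* Take a smooth $\xi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\xi_\tau(s)=\xi(\tau\log\|s\|)$ and $\xi_\tau(0)=1$. This smooth function equals $1$ near $0$ and vanishes for $\|s\|\ge e^{-1/\tau}$. It also satisfies
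$$\|s\|\|\nabla\xi_\tau(s)\|+\|s\|^2\|\nabla^2\xi_\tau(s)\|=O(\tau).$$
Set
$$\tilde f(x)=f(x)+\frac12\sum_{y\in Y}\xi_\tau(x-y)\,(x-y)^\top\big(G_y-\nabla^2f(y)\big)(x-y).$$
For small $\tau$ the supports of the added terms are disjoint. On the support around $y$, the Hessian of $\tilde f$ is $(1-\xi_\tau)\nabla^2f(y)+\xi_\tau G_y+o(1)$, uniformly as $\tau\to0$. Any sufficiently small $\tau$ works. ∎

We can now show that the exponent in Theorem 3.2 is attained.

**Theorem 4.3.** *Let $K\ge2$, $N\ge1$, $0\le m\le1$ and $0<\delta\le1/(4K^2)$. There are $C^\infty$ functions $f_0,\dots,f_N$ with positive definite Hessians, and a starting point, with the following property. Algorithm 1 with exact steps, the Newton directions (2.2), and any tolerances $\epsilon_h\le\delta/2$ satisfies*
$$E_k\ge\delta/2\quad\text{and}\quad\|g_{N,k}\|>\delta/2\qquad\text{for all }k\le(K^2\delta)^{-(2^{N+1}-1)}.$$
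*Assumption 2.1 and Condition 2.2 hold with $L,D,\mu$ depending only on $K$. Moreover, $\mathcal D_h$ contains the initial level set of every model used on level $h$.*

*Proof.* Here $C$ denotes constants that depend only on $K$.

1. *The finest level.* Use (4.2) and (4.3) first. Start with $u=3$, $w_0=\delta_N/2$, and all other coordinates zero. We claim that after $k\le T$ iterations
$$u=3-\frac{k\delta_N^2}{4\delta}\ge2,\qquad w_0=\dots=w_k=\frac{\delta_N}2,$$
and that $w_{T+1}$ and the coordinates of trees $k+1,\dots,T$ vanish. At such a point the gradient is
$$g=\delta e_u+\tfrac12\delta_N(e_{w_k}-e_{w_{k+1}}).$$
For $k<T$, Lemma 4.1 applied to root $k+1$ gives a direction $d$ with $w_{k+1}$-component $1$ and $g^\top d=-\delta_N$. Its $u$-component is therefore $-\delta_N/(2\delta)$. While $u\ge1$, the derivative of $f_N$ along $d$ is $2\alpha-\delta_N$. The unique exact step size is $\delta_N/2$, which proves the claim. In particular $E_k\ge\delta\varphi(2)\ge\delta$ and $\|g_{N,k}\|\ge\delta$ for $k\le T$.

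2. *Bounds.* Consider the gradients at which directions are computed. Passing down to level $h$ adds to the gradient a vector of norm at most $K^{3/2}\delta_h$. By (4.1), all these gradients satisfy $\delta\le\|g\|\le C\delta$. The directions (4.3) thus have norm at most $C$, and they satisfy Condition 2.2 with $\mu=1/C$.

By (4.5), every direction has norm at most $C\prod_h(1+K\delta_h)\le C$. Different trees use disjoint leaf coordinates, so $\|x_{N,k}\|^2\le9+C(T+1)\delta_N^2\le C$. A coarse iterate differs from the current finest iterate by fewer than $K$ steps of size $\delta_h$ on each level $h$, and by at most one unit step. Hence all iterates have norm less than some $r\le C$.

Add $\frac12(\|x\|-r)_+^2$ to every $f_h$. This term vanishes near all iterates, so the run is unchanged. The linear corrections and the initial values of the models are bounded by $C$. All initial level sets therefore lie in a ball of radius $C$.

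3. *Smoothness.* Convolve every $f_h$ with a nonnegative symmetric mollifier of radius $\eta$, and add $\frac\eta2\|x\|^2$. Keep the same vectors as direct directions. As $\eta\to0$, the functions and their gradients converge locally uniformly.

The original run, up to iteration $T$, contains finitely many line searches. In each of them the derivative changes sign strictly at the solution. By induction over these searches, the perturbed run converges to the original one. For small $\eta$, the conclusions of parts 1 and 2 therefore persist with a loss of less than a factor $2$.

The points at which direct directions are computed are pairwise distinct. Indeed, in the original run the point belonging to a leaf is zero on that leaf and positive on all earlier leaves. These points remain distinct for small $\eta$. Fix such an $\eta\le1$.

4. *Newton directions.* At such a point $y$, let $\hat d=d/\|d\|$ and $\hat g=-g/\|g\|$, so that $\hat g^\top\hat d\ge\mu$. Consider the BFGS update of the identity,
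$$B=I-\hat d\hat d^\top+\frac{\hat g\hat g^\top}{\hat g^\top\hat d}.$$
It is positive definite and satisfies $B\hat d=\hat g$, $\|B\|\le2/\mu$ and $\det B=\hat g^\top\hat d$. At most two of its eigenvalues differ from $1$, so $B\succeq(\mu^2/2)I$.

Put $G_y=4\mu^{-2}B-mI$. Then $I\preceq G_y\preceq8\mu^{-3}I$, and $-(G_y+mI)^{-1}g$ is a positive multiple of $d$. At all other level-$0$ iterates put $G_y=I$.

Apply Lemma 4.2 to $f_0$. The gradients at all level-$0$ iterates are unchanged. Hence so are the linear corrections and the optimality conditions of the line searches. Exact searches are unaffected by the scaling of a direction, and their solutions are unique by strict convexity. The run is therefore the one generated by (2.2), and (4.1) completes the proof. ∎

**Remark 4.4.** For a given $k$, the choice $\delta=k^{-1/(2^{N+1}-1)}/(4K^2)$ gives
$$E_k\ge\frac{1}{8K^2}\,k^{-1/(2^{N+1}-1)}.$$
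With $\delta=1/(4K^2)$, more than $4^{2^{N+1}-1}$ iterations are needed to bring the gap below $1/(8K^2)$. Under the same bounds $L,D,\mu$, Theorem 3.4 shows that $C^N$ iterations suffice with Armijo–Wolfe steps.

### 4.2. Armijo–Wolfe Line Searches

Two variables are enough to attain the first two exponents of Theorem 3.4. The second example below is the classical zigzag of steepest descent.

**Theorem 4.5.** *Let $K\ge2$, $N\ge1$ and $\rho_1\le1/2$, and let $\delta>0$ be sufficiently small. For each statement below there are convex $C^2$ functions on $\mathbb R^2$ and a run with steepest descent direct directions and Armijo–Wolfe steps on all levels. Assumption 2.1 holds with absolute constants.*

1. *For any tolerances $\epsilon_h\le\delta^2/4$, we have $E_k\ge\delta$ and $\|g_{N,k}\|\ge\delta$ for all $k\le\delta^{-3}/2$.*
2. *For any tolerances $\epsilon_h\le\delta/2$, all step sizes are at most $2$, and $E_k\ge\delta$ and $\|g_{N,k}\|\ge\delta$ for all $k\le\delta^{-1}/2$.*

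*Proof.* In both cases let $f_N(u,v)=\delta\varphi(u)+v^2/2$.

1. For $h<N$ let $f_h(u,v)=u^2/2+(|v|-1)_+^3/3$. The level sets of $f_N$ and of the resulting models are bounded uniformly in $\delta$. Define $\tau>0$ and $t=1+\sqrt\tau+\tau$ by $\tau t=\delta^2$. For small $\delta$ we have $\delta^2/4<\tau\le\rho_2$. Start at $(3,\tau)$.

At a point $(u,\tau)$ with $u\ge2$ the gradient is $(\delta,\tau)$. As a function of the displacement $s$, every coarse model equals, up to a constant,
$$\delta s_1+\tfrac12s_1^2+\tau s_2+\tfrac13\big(|\tau+s_2|-1\big)_+^3.$$
On level $0$, first take a unit step. It gains $\delta^2/2+\tau^2$ and leaves the gradient $(0,\tau)$. It satisfies (2.1) because $\tau^2\le\rho_2\delta^2$.

Next take an exact step. It has length $1+\sqrt\tau$ and gains $\tau(1+\sqrt\tau)-\tau^{3/2}/3$, so it also satisfies (2.1). It reaches the minimizer of the model, and the direction returned is $d=(-\delta,-t)$. On each intermediate level the unit step reaches the same minimizer and gains at least $(\delta^2+\tau t)/2$. It satisfies (2.1), and the same $d$ is returned.

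On level $N$ the exact step size is $(\delta^2+\tau t)/t^2=2\tau/t$. It satisfies (2.1) because $f_N$ is quadratic along the step. The new point is $(u-2\delta^3/t^2,-\tau)$. By symmetry in $v$ the process repeats, and $u\ge2$ for all $k\le\delta^{-3}/2$.

2. For $h<N$ let $f_h(x)=\|x\|^2/2$, and start at $(3,\delta)$. One unit step solves each coarse problem, and the direction returned is $-g_{N,k}$. The exact step size on level $N$ is $2$. It maps $(u,\pm\delta)$ to $(u-2\delta,\mp\delta)$, so $u\ge2$ for all $k\le\delta^{-1}/2$. ∎

## 5. Practical Issues

### 5.1. Stopping Tolerances

The experiments in [12] use one gradient tolerance on all levels. This limits how accurately the coarse problems are solved. It improves the Armijo–Wolfe complexity, but it does not help exact searches.

**Corollary 5.1.** *Fix $N\ge1$, $K\ge2$ and $\rho_1\le1/2$, and let $\epsilon_h=\epsilon$ for all $h$. Under Assumption 2.1 and Condition 2.2, the number of finest-level iterations as $\epsilon\to0$ is*

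1. *$O(\epsilon^{-(2^{N+1}-1)})$ with exact steps;*
2. *$O(\epsilon^{-3/2})$ with Armijo–Wolfe steps;*
3. *$O(\epsilon^{-1})$ under the hypotheses of Theorem 3.4(2).*

*None of these exponents can be lowered.*

*Proof.* In cases 1 and 3, the stated number of iterations gives $E_k\le\epsilon$. By (3.5) and (3.8), every further iteration gains at least a constant times $\epsilon^{2^{N+1}}$ or $\epsilon^2$, respectively. This gives the two bounds.

In case 2, $O(\epsilon^{-3/2})$ iterations give $E_k\le\sqrt\epsilon$. Every direct direction has slope at least $\mu\epsilon$. By (3.7), every direction on level $N$ has slope at least $(\rho_1/\varpi)^N\mu\epsilon$. By (3.1), only $O(\epsilon^{-3/2})$ further iterations are possible.

For the lower bounds, use Theorem 4.3 with $\delta=2\epsilon$, Theorem 4.5(1) with $\delta=2\sqrt\epsilon$, and Theorem 4.5(2) with $\delta=2\epsilon$. ∎

### 5.2. Smoothing Steps

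Suppose that every second iteration on the finest level is forced to use a direct direction. That iteration gains at least $\rho\mu^2\|g_{N,k}\|^2/L$, and the other iterations do not increase $f_N$. By (3.4), $E_k=O(1/k)$ for either line search, with a constant independent of $N$. Under the uniform convexity hypothesis of Theorem 3.4(3), the same argument gives $O(k^{-p/(p-2)})$. Theorems 4.3 and 4.5(1) therefore measure the worst-case cost of omitting smoothing steps.

## 6. A Test Problem

The examples of Section 4 use specially chosen coarse functions. The slowdown with Armijo–Wolfe steps also occurs for one fixed problem with standard discretizations.

Let $p>2$. We discretize the $p$-Laplacian energy on $[0,6]$, with a zero boundary value at the left end, by linear elements of widths $1$ and $2$:
$$f_1(x)=\frac1p\sum_{i=1}^6|x_i-x_{i-1}|^p-b^\top x,\qquad f_0(y)=\frac2p\sum_{j=1}^3\left|\frac{y_j-y_{j-1}}2\right|^p.$$
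Here $x_0=y_0=0$. A coarse load term would cancel in $\psi_0$. Let $P$ be linear interpolation, and choose $b$ so that $f_1$ is minimized at $x^*=(1,0,-1,-1,-1,-1)$. These energies satisfy the uniform convexity hypothesis of Theorem 3.4(3).

**Theorem 6.1.** *Let $K\ge2$, $\rho_1<1/2$ and $\epsilon_0=\epsilon_1=0$. There is a run on this problem with the following properties. Condition 2.2 holds with $\mu=1/2$, every coarse problem is solved exactly by two Armijo–Wolfe steps, every fine step is exact, and*
$$E_k\asymp k^{-p^2/((p-2)(3p-2))}.$$

*Proof.* Consider the points $x=x^*+Py$, where $y$ has derivatives $(v,0,u)$ on the three coarse cells, with $u>0$ and $|v|$ small. Then
$$f_1(x)-f_1(x^*)=\frac2pu^p+\theta(v),\qquad \theta(v)=\frac{(1+v)^p+(1-v)^p-2}{p}.$$
Put $\delta=2u^{p-1}$ and $\zeta=\theta'(v)=(2(p-1)+o(1))v$. With $\omega=1/(p-1)$ and $A=4^{p-2}/(2(p-1))$, define
$$Q=\frac{|\zeta|\,(|\zeta|/2)^\omega}{A\delta^2}.$$
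Suppose that $Q\in[1/2,2]$. Then $|v|\asymp|\zeta|\asymp\delta^{2-2/p}=o(\delta)$. All estimates below are uniform in such $Q$ as $u\to0$.

1. *The recursive direction.* We have
$$\nabla f_1(x)=\tfrac\delta2(e_6-e_4)+O(|v|),\qquad R\nabla f_1(x)=\tfrac\delta2(e_3-e_2)+\tfrac\zeta2e_1.$$
The ratio of their norms tends to $1$, so the direction is recursive. The derivatives of $Rx$ on the first and third coarse cells are $7v/4$ and $1/4+u-v/2$.

The model $\psi_0$ is separable in the increments $(t_1,t_2,t_3)$ of the cell derivatives. In these variables its initial gradient is $(\zeta,0,\delta)$. Its minimizer is therefore given by
$$t_1=-(1+o(1))\operatorname{sgn}(\zeta)(|\zeta|/2)^\omega,\qquad t_2=0,\qquad t_3=-(A+o(1))\delta.$$
It is reached by exact steps along $-e_3$ and then along $-\operatorname{sgn}(\zeta)(1,1,1)$. The cosines of their angles with the negative gradient tend to $1/\sqrt2$ and $1/\sqrt3$. The ratios $\Delta/(-g^\top s)$ tend to $1/2$ and $1-1/p$. Both steps thus satisfy Condition 2.2 and (2.1).

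2. *The fine step.* The next point is $(u^+,v^+)=(u+\alpha t_3,v+\alpha t_1)$, where $\alpha$ is determined by $\delta^+t_3+\zeta^+t_1=0$. We have $|v||t_1|\asymp\delta|t_3|\asymp\delta^2$. The derivative along the line is therefore negative at $\alpha=|v|/|t_1|$ and positive at a sufficiently large fixed multiple of this value. Hence
$$\alpha\asymp\delta^{2-4/p},\qquad u-u^+\asymp\delta^{3-4/p}=o(u).$$
It follows that $\delta^+=(1+o(1))\delta$ and $|\zeta^+|=(1+o(1))|\zeta|/Q$. Thus $Q^+=(1+o(1))Q^{-\omega}$.

Since $\omega<1$, the interval $[1/2,2]$ is invariant when $u$ is small. Start with a small $u$ and $Q=1$. Then $u_k-u_{k+1}\asymp u_k^{(p-1)(3-4/p)}$ for all $k$, so $u_k\asymp k^{-p/((p-2)(3p-2))}$. Finally, $\theta(v_k)=o(u_k^p)$, and therefore $E_k\asymp u_k^p$. ∎

Thus the exponent in Theorem 3.4(3) is also sharp. For $p=4$ the gap in this run has order $k^{-4/5}$, whereas smoothing steps would guarantee $O(k^{-2})$.

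## 7. Discussion

A two-grid analysis cannot detect the difference between the two line searches, since both give the exponent $1/3$ when $N=1$. The difference arises on the intermediate levels. There the Armijo condition ties the length of a step to its decrease, and this is what allows slopes to pass upward in (3.7).

Theorem 4.3 uses the freedom, allowed in [12], to choose the coarse functions independently of the fine one. It also uses a dimension that grows with $k$. For $N\ge2$ we do not know whether the exponent $1/(2^{N+1}-1)$ can be attained in a fixed dimension, with steepest descent direct directions, or by discretizations of a single variational problem.
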